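# Mixture Importance Sampling with Online Learning: Optimal Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $N$ importance distributions lets one simulation serve $N$ rare events. In *MIS-Learning*, the mixture is learned from the simulation itself, and the learner is judged by the proportions in which it actually sampled. For $\xi$-similar distributions and $T$ samples, the existing regret bound for the sum of variances is of order $(\ln T)^2/T$, and it needs strong convexity and an interior optimum. We remove both logarithms and both conditions: regret $O(N^2\xi^2\ln\ln(e\xi)/T)$ is attainable for every $T$, with an absolute constant. For large $T$, a lower bound matches this up to the factor $\ln\ln(e\xi)$. Under the two original conditions, we determine the worst-case leading term exactly: it is $(N-1)^2\xi^2/(4T)$. For the simulation cost, we improve the rate $\sqrt{\ln T/T}$ to the optimal $1/\sqrt T$.

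## 1. Introduction

Importance sampling (IS) estimates a small probability by simulating from a distribution tailored to the event. With many events, it is cheaper to simulate once from a mixture of the tailored distributions. The best mixture depends on the events, so it has to be learned.

The manuscript *Importance Sampling with Online Learning: Methodology and Applications*, cited below as (ISOL), poses this task as a bandit problem; see also (Liu et al., 2020; 2023). Its Theorem 4 bounds the regret for the sum of variances, with leading term

$$O\Big(\frac{N\xi^5}{\alpha\eta^2}\cdot\frac{(\ln T)^2}{T}\Big).\tag{1}$$

Here $\alpha$ is a strong convexity modulus, and $\eta$ is the distance from the optimal mixture to the boundary of the simplex. Either can vanish.

**Example 1.** *Two network flows use the same links and receive the same importance distribution. Moving weight between the two copies does not change any variance. Hence $\alpha=0$, however similar the distributions are.*

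**Example 2.** *One flow is already covered well by the distributions of the other flows, so its own distribution has optimal weight zero. Then $\eta=0$. A sample drawn from that distribution cannot be taken back.*

This raises two questions: (1) *Does a fast rate survive in such cases?* (2) *What is the correct dependence on $T$, $N$ and $\xi$?* Our contributions are:

- We prove regret $O(N^2\xi^2\ln\ln(e\xi)/T)$ for the sum of variances, with no condition on the curvature or on the location of the optimum (Theorem 1). This is the main result.
- When $\alpha,\eta>0$, we show that a simple algorithm has regret at most $(1+o(1))(N-1)^2\xi^2/(4T)$. It knows none of $\alpha,\eta,T$ (Theorem 2).
- We prove that no algorithm improves the constant $(N-1)^2\xi^2/4$ (Theorem 3).
- We show that the optimal rate for the simulation cost is $1/\sqrt T$ (Theorem 4).

Theorem 1 has two limitations. Its policy comes from the minimax theorem, uses the horizon, and is not claimed to be computationally efficient. Also, we do not know whether the factor $\ln\ln(e\xi)$ is necessary.

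## 2. Problem Formulation

We recall the model and then give two reductions used by our algorithms.

### 2.1. Mixture Importance Sampling

Let $P,Q_1,\dots,Q_N$ be known distributions on a finite set $\Omega$, where $N\ge2$. Splitting a point into proportional copies changes nothing below, so one may take $\Omega=\{0,1\}^M$. The events $\mathcal E_1,\dots,\mathcal E_N\subset\Omega$ are unknown, and $\mu_n=P(\mathcal E_n)$. We assume:

- **(A1) $\xi$-similarity.** $Q_n(x)\le\xi Q_{n'}(x)$ for all $x,n,n'$.
- **(A2) Customization.** $P(x)\le Q_n(x)$ for all $n$ and all $x\in\mathcal E_n$.

Both assumptions are made in (ISOL), the second within the proofs of its Theorems 2 and 3. Enlarging $\xi$ if necessary, we take $\xi\ge2$. We ignore points at which the $Q_n$ vanish.

For $w$ in the simplex $\Delta$, put $Q(x;w)=\sum_nw_nQ_n(x)$. The one-run variance for $\mathcal E_n$ is $\sigma_n^2(w)=\sum_{x\in\mathcal E_n}P^2(x)/Q(x;w)-\mu_n^2$. Given thresholds $o_n$, the two cost measures are

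$$L_{\rm SumVar}(w)=\sum_n\big(\sigma_n^2(w)+\mu_n^2\big),\qquad L_{\rm SimCos}(w)=\max_n\frac{\sigma_n^2(w)}{(\mu_n-o_n)^2}.$$

### 2.2. The Learning Framework

In round $t$, the learner pulls an arm $I_t\in[N]$, draws $x^{(t)}\sim Q_{I_t}$, and sees which events contain $x^{(t)}$. Let $w^{(T)}=\frac1T\sum_{t\le T}e_{I_t}$ be the proportions of pulls. For a cost measure $L$, the regret is

$$R_T=L(w^{(T)})-\min_{w\in\Delta}L(w).$$

**Definition 1.** *An instance is $(\alpha,\eta)$-regular if $L_{\rm SumVar}$ has a minimizer $w^*$ with $\min_nw_n^*\ge\eta$, and $y^\top\nabla^2L_{\rm SumVar}(w^*)y\ge\alpha\|y\|_2^2$ whenever $\sum_ny_n=0$.*

This is the setting of (1). Example 1 shows that (A1) does not imply positive curvature, so we treat it as a hypothesis.

### 2.3. Two Reductions

Define

$$m(x)=\min_nQ_n(x),\qquad a(x)=\big(Q_n(x)/m(x)\big)_{n}\in[1,\xi]^N,\qquad z_w(x)=w^\top a(x),$$

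$$B=(N-1)\xi^2,\qquad \kappa(x)=\frac{P^2(x)\sum_n\mathbf 1_{\mathcal E_n}(x)}{Bm^2(x)}.$$

In round $t$, set $O_t=x^{(t)}$ with probability $\kappa(x^{(t)})m(x^{(t)})/Q_{I_t}(x^{(t)})$, and set $O_t=\bot$ otherwise. This rejection step is used only for learning the weights. Put $\ell(w;x)=1/z_w(x)$ and $\ell(w;\bot)=0$.

**Lemma 1 (Thinning).** *We have $\kappa\le1$. Under any policy, the $O_t$ are IID, with $p(x):=\mathbb P[O_t=x]=\kappa(x)m(x)$. Moreover,*

$$L_{\rm SumVar}=BF,\qquad\text{where}\quad F(w)=\mathbb E\,\ell(w;O_t)=\sum_x\frac{p(x)}{z_w(x)}\in[0,1].$$

**Proof.** If $x$ lies in all $N$ events, then $P(x)\le m(x)$, and $N\le B$. If it lies in between $1$ and $N-1$ events, then $P(x)\le\xi m(x)$. So $\kappa\le1$. Given the past and $I_t$, the probability that $O_t=x$ is $Q_{I_t}(x)\cdot\kappa(x)m(x)/Q_{I_t}(x)$. The last identity follows from $Q(x;w)=m(x)z_w(x)$. ∎

We write $\widehat F_t(w)=\frac1t\sum_{i\le t}\ell(w;O_i)$.

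**Lemma 2 (Rounding).** *Let $\tau=T-N\ge1$. Suppose a plan $u_t\in\Delta$ is available before each round $t\le\tau$, and let $\bar u=\frac1\tau\sum_{t\le\tau}u_t$. Then arms can be pulled so that $w^{(T)}\ge(\tau/T)\bar u$ coordinatewise. Consequently, $F(w^{(T)})\le F(\bar u)+N/\tau$ and $\|w^{(T)}-\bar u\|_1\le2N/T$.*

**Proof.** In round $t\le\tau$, pull an arm $n$ whose count is below $\sum_{i\le t}u_{i,n}$. Such an arm exists, because the counts sum to $t-1$. After round $\tau$, the count of each arm $n$ is at most $\lceil\tau\bar u_n\rceil$. These ceilings sum to at most $T$, so the remaining rounds can raise every count to its ceiling. The consequences follow from $z_{w^{(T)}}\ge(\tau/T)z_{\bar u}$, $F\le1$, and $w^{(T)},\bar u\in\Delta$. ∎

## 3. Learning to Minimize the Sum of Variances

Throughout this section, $L=L_{\rm SumVar}$.

### 3.1. The Learning Algorithm Design

**Arbitrary instances.** Fix $\Omega,P,Q_1,\dots,Q_N$. Let $\theta$ range over the finitely many tuples of events that satisfy (A2). Write $p_\theta,F_\theta$ for the objects in Lemma 1, and fix a minimizer $w_\theta$ of each $F_\theta$. We design an algorithm for a given prior on $\theta$. The prior will be removed by duality.

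> **Algorithm 1: Posterior MIS-Learning**
>
> **Input:** a horizon $T$ and a prior on $\theta$.
>
> 1. Before each round $t\le T-N$, compute $u_t=\mathbb E[w_\theta\mid O_1,\dots,O_{t-1}]$.
> 2. Pull arms as in Lemma 2, and record the $O_t$.

**Regular instances.** Here one convex program per round is enough.

> **Algorithm 2: Plug-in MIS-Learning**
>
> Choose any $\widehat w_0\in\Delta$. In round $t=1,2,\dots$:
>
> 1. Pull an arm $n$ whose count is below $t\,\widehat w_{t-1,n}$.
> 2. Record $O_t$, and compute $\widehat w_t\in\operatorname{argmin}_\Delta\widehat F_t$.

### 3.2. Regret Analysis

The regret has a second-order part, in which early errors can be averaged out. It also has a first-order part, caused by pulls outside the support of $w_\theta$, which cannot be repaired. The optimality conditions give

$$\nabla F_\theta(w_\theta)^\top(w-w_\theta)\ge0\ \text{ for }w\in\Delta,\quad\text{with equality if }\operatorname{supp}w\subset\operatorname{supp}w_\theta.\tag{2}$$

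The idea is to charge the first-order part to information about a coarse label of $w_\theta$ that includes its support. The entropy of this label does not grow with $T$. We need three building blocks, proved in Appendix A.

**Labels.** For $k\ge0$, put $\epsilon_k=2^{-10-k}$ and

$$U_k(w)=\Big(\operatorname{supp}w,\ \big(\lfloor4\epsilon_k^{-1}\ln(1+N\xi w_n)\rfloor\big)_{n}\Big),\qquad \mathcal H=N\big(11+\ln\ln(e\xi)\big).$$

**Lemma 3.** *The label $U_{k+1}$ determines $U_k$, and $U_k$ takes at most $e^{(k+1)\mathcal H}$ values on $\Delta$. If $U_k(w)=U_k(w')$, then $z_w\le(1+\epsilon_k)z_{w'}$ on $\Omega$.*

From now on, $U_k$ means $U_k(w_\theta)$, and $Z=z_{w_\theta}$. Expectations in the next two lemmas include the prior. Let

$$v_t=\mathbb E[w_\theta\mid O_1,\dots,O_{t-1},U_0]$$

be the plan of a learner who has been told the coarsest label.

**Cost of not knowing the label.** Define

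$$\mathcal G=\sum_{t\le\tau}\mathbb E\,\nabla F_\theta(w_\theta)^\top(u_t-w_\theta),\qquad \mathcal D=\sum_{t\le\tau}\mathbb E\sum_xp_\theta\frac{(z_{u_t}-z_{v_t})^2}{z_{u_t}z_{v_t}^2}.$$

**Lemma 4.** *For every prior and every $\tau$, $\ \mathcal G+\mathcal D/2\le2\mathcal H$.*

**Concentration given the label.** For $y\in\mathbb R^N$, define the seminorm $\|y\|_\theta^2=\sum_xp_\theta\,(y^\top a)^2/Z^3$.

**Lemma 5.** *For every prior and every $t\ge1$, $\ \mathbb E\|v_t-w_\theta\|_\theta^2\le36N/t$.*

**Regret bounds.** The main result is the following.

**Theorem 1 (Upper bound for all instances).** *For every $T\ge1$ and all $P,Q_1,\dots,Q_N$ satisfying (A1), there is a randomized policy such that, for all events satisfying (A2),*

$$\mathbb ER_T\le\frac{40\,N(N-1)\,\xi^2\,\big(40+\ln\ln(e\xi)\big)}{T}.$$

**Remark:** The bound does not involve $\alpha$, $\eta$, $|\Omega|$ or the $\mu_n$. The optimum may lie on the boundary, and it need not be unique.

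**Theorem 2 (Upper bound for regular instances).** *Let $\alpha,\eta>0$. On every $(\alpha,\eta)$-regular instance and for all $T\ge2$, Algorithm 2 satisfies*

$$\mathbb ER_T\le\frac{(N-1)^2\xi^2}{4T}+C\Big(\frac{\ln T}{T}\Big)^{3/2},$$

*where $C$ depends only on $N,\xi,\alpha,\eta$.*

**Theorem 3 (Lower bound).** *Let $N\ge2$, $\xi\ge2$ and $0<\varepsilon<1/16$. There are $\alpha,\eta>0$, depending only on $N,\xi,\varepsilon$, with the following property. For every $T\ge40N^4\xi^3\varepsilon^{-8}$, there are $P,Q_1,\dots,Q_N$ satisfying (A1) such that every policy has*

$$\mathbb ER_T\ge(1-16\varepsilon)\frac{(N-1)^2\xi^2}{4T}$$

*for some choice of events that satisfies (A2) and is $(\alpha,\eta)$-regular.*

**Remark:** Once $T$ exceeds a constant multiple of $N^4\xi^3$, Theorems 1 and 3 place the minimax regret between constant multiples of $N^2\xi^2/T$ and $N^2\xi^2\ln\ln(e\xi)/T$. Theorems 2 and 3 show that $(N-1)^2\xi^2/4$ is the smallest leading coefficient valid on all regular classes.

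Theorems 2 and 3 are proved in Appendices B and C.

### 3.3. Proof of Theorem 1

Since $R_T\le B$, we may assume $T\ge2N$, so that $\tau\ge T/2$. Fix a prior and run Algorithm 1. Let $\bar v=\frac1\tau\sum_{t\le\tau}v_t$, $s=z_{\bar u}$ and $r=z_{\bar v}$.

**Step 1: Decomposition.** The identity $\frac1s-\frac1Z=-\frac{s-Z}{Z^2}+\frac{(s-Z)^2}{sZ^2}$ gives

$$\mathbb E\big[F_\theta(\bar u)-F_\theta(w_\theta)\big]=\frac{\mathcal G}{\tau}+\mathbb E\sum_x\frac{p_\theta}{Z^2}\cdot\frac{(s-Z)^2}{s}.\tag{3}$$

By Lemma 3, each $z_{v_t}$ is within a factor $1+\epsilon_0$ of $Z$. In particular, $|r-Z|\le Z/4$. We claim that

$$\frac{(s-Z)^2}{s}\le4\frac{(s-r)^2}{s}+4\frac{(r-Z)^2}{Z}.\tag{4}$$

If $s\ge Z/2$, use $(s-Z)^2\le2(s-r)^2+2(r-Z)^2$. If $s<Z/2$, then $|r-Z|\le|s-r|$, so the first term alone suffices.

**Step 2: The first term.** The function $(s-r)^2/s$ is jointly convex, and $Z^{-2}\le(1+\epsilon_0)^2z_{v_t}^{-2}$. So the first term of (4) contributes at most $5\mathcal D/\tau$ to (3).

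**Step 3: The second term.** By Minkowski's inequality and Lemma 5, it contributes

$$4\,\mathbb E\|\bar v-w_\theta\|_\theta^2\le4\Big(\frac1\tau\sum_{t\le\tau}6\sqrt{N/t}\Big)^2\le\frac{576N}{\tau}.$$

No logarithm appears, because the errors are averaged before they are squared.

**Step 4: The Bayes regret.** Since $\mathcal G\ge0$, Lemma 4 gives $\mathcal G+5\mathcal D\le20\mathcal H$. By Lemmas 1 and 2,

$$\mathbb ER_T\le\frac{B(20\mathcal H+577N)}{\tau}\le\frac{BN\big(1594+40\ln\ln(e\xi)\big)}{T}.\tag{5}$$

**Step 5: Removing the prior.** There are finitely many values of $\theta$ and finitely many deterministic policies with horizon $T$. Algorithm 1 is a mixture of such policies. So against every prior, some deterministic policy satisfies (5). By von Neumann's minimax theorem, a single mixture of policies satisfies (5) for every $\theta$. ∎

## 4. Learning to Minimize the Simulation Cost

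Now let $L=L_{\rm SimCos}$. The reductions of Section 2.3 also sharpen the rate $\sqrt{\ln T/T}$ of (ISOL, Theorem 7).

### 4.1. The Learning Algorithm Design

Thin the samples with $\kappa\equiv1$, keeping the event indicators of the retained points. The $O_t$ are again IID. With both integrands set to zero at $\bot$,

$$\mu_n=\mathbb E\Big[\mathbf 1_{\mathcal E_n}\frac Pm(O_t)\Big],\qquad M_n(w):=\sigma_n^2(w)+\mu_n^2=\mathbb E\Big[\mathbf 1_{\mathcal E_n}\frac{P^2}{m^2z_w}(O_t)\Big].$$

> **Algorithm 3: Plug-in SimCos Learning**
>
> 1. Form the empirical versions $\widehat\mu_n,\widehat M_n$ from $O_1,\dots,O_{t-1}$.
> 2. Let $u_t$ minimize $\widehat L(w)=\max_n\big(\widehat M_n(w)-\widehat\mu_n^2\big)/(\widehat\mu_n-o_n)^2$ over $\Delta$. If $\widehat L$ is undefined, choose any $u_t$.
> 3. Pull arms as in Lemma 2.

### 4.2. Regret Analysis

**Theorem 4.** *If $\min_n|\mu_n-o_n|\ge\delta>0$, then Algorithm 3 has $\mathbb ER_T\le C/\sqrt T$, where $C$ depends only on $N,\xi,\delta$. Conversely, for $N=\xi=2$ and $\delta=1/7$, the minimax regret is at least $1/(3\sqrt T)$ for every $T$.*

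**Remark:** The algorithm does not need to know $\delta$. The theorem settles only the dependence on $T$. Its proof is in Appendix D.

## 5. Related Work

**MIS-Learning vs. mixture optimization:** The model, the cost measures and $\xi$-similarity come from (ISOL) and (Liu et al., 2020; 2023), which are the closest earlier work. Li et al. (2013) and He & Owen (2014) choose mixture weights by minimizing an empirical variance on a pilot sample. Algorithm 2 is a sequential version of that idea. Beh & Morio (2026) study optimal densities for several expectations. Borsos et al. (2019) learn mixture weights against adversarial losses, with cumulative regret $\widetilde O(T^{4/5})$, using the exp-concavity of the variance.

**MIS-Learning vs. stochastic optimization:** Our loss $\ell$ is $2$-exp-concave. Combining Lemmas 1 and 2 with the exponential weights method of Hazan et al. (2007) therefore gives regret $O(N^2\xi^2\ln T/T)$. Theorem 1 removes this remaining $\ln T$. Batch bounds of order $1/T$, such as that of Koren & Levy (2015), let the learner choose its output after seeing all the data. Here every early decision keeps weight $1/T$ in the output. The offset argument in Lemma 5 follows Liang et al. (2015).

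**MIS-Learning vs. bandit optimization:** Berthet & Perchet (2017) obtain $(\ln T)^2/T$ for strongly convex global losses with an interior optimum, and (1) adapts their analysis. Their lower bound of order $1/T$ concerns a different feedback model. Pulling an arm that lags behind a target allocation is a standard device (Garivier & Kaufmann, 2016).

Charging Bayes regret to entropy is due to Russo & Van Roy (2016). Dong & Van Roy (2018) use a quantized target. Chains of quantizations appear in (Asadi et al., 2018) and (Gouverneur et al., 2024). The duality step follows Bubeck et al. (2015) and Lattimore & Szepesvári (2019). The additional ingredient in Lemma 4 is to put the optimal support in the label. By (2), the first-order regret is then the same at every level of the chain, and the resulting inequalities give a bound independent of the horizon.

## 6. Conclusion

MIS-Learning has minimax rate $1/T$ for the sum of variances, with or without regularity, and $1/\sqrt T$ for the simulation cost. For the sum of variances, the coefficient is of order $N^2\xi^2$ up to a doubly logarithmic factor. Its exact worst-case value on regular classes is $(N-1)^2\xi^2/4$. It remains open whether the factor $\ln\ln(e\xi)$ can be removed, and whether a polynomial-time policy attains Theorem 1.

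## References

Asadi, A., Abbe, E., and Verdú, S. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

Beh, J. and Morio, J. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.

Berthet, Q. and Perchet, V. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*, 2017.

Borsos, Z., Curi, S., Levy, K. Y., and Krause, A. Online variance reduction with mixtures. *ICML*, 2019.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

Dong, S. and Van Roy, B. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.

Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. *COLT*, 2016.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79, 1995.

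Gouverneur, A., Rodríguez-Gálvez, B., Oechtering, T. J., and Skoglund, M. Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361, 2024.

Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

He, H. Y. and Owen, A. B. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954, 2014.

(ISOL) *Importance Sampling with Online Learning: Methodology and Applications.* Manuscript.

Koren, T. and Levy, K. Y. Fast rates for exp-concave empirical risk minimization. *NeurIPS*, 2015.

Lattimore, T. and Szepesvári, C. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

Li, W., Tan, Z., and Chen, R. Two-stage importance sampling with mixture proposals. *JASA*, 108:1350–1365, 2013.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

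Liu, T., Xie, H., and Lui, J. C. S. Optimizing mixture importance sampling via online learning: algorithms and applications. *IEEE INFOCOM*, 2020.

Liu, T., Xie, H., and Lui, J. C. S. Online zero-cost learning: optimizing large scale network rare threats simulation. *IEEE Transactions on Mobile Computing*, 2023.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

# Appendix

## A. The building blocks

### Proof of Lemma 3

The grids are dyadic refinements of one another, so the labels are nested.

Equal labels at level $k$ imply $1+N\xi w_n\le e^{\epsilon_k/4}(1+N\xi w_n')$. Hence $w_n-w_n'\le\frac{\epsilon_k}2\big(w_n'+\frac1{N\xi}\big)$. Multiplying by $a_n\le\xi$ and summing gives

$$z_w-z_{w'}\le\tfrac{\epsilon_k}{2}(z_{w'}+1)\le\epsilon_kz_{w'}.$$

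By concavity, $\sum_n\ln(1+N\xi w_n)\le N\ln(1+\xi)$. So the nonnegative integers in $U_k(w)$ sum to at most $NA$, where $A=2^{k+12}\ln(1+\xi)$. The number of labels is at most

$$2^N\binom{\lfloor NA\rfloor+N}{N}\le\big(2e(1+A)\big)^N\le\big(e\,2^{k+13}\ln(e\xi)\big)^N\le e^{(k+1)\mathcal H}.\qquad∎$$

### Proof of Lemma 4

Fix a round $t$. In Steps 1–3, everything is conditional on $O_1,\dots,O_{t-1}$. For a random function $Y$ on $\Omega$, write $\langle Y\rangle=\sum_x\mathbb EY(x)$. Put

$$p=p_\theta,\quad p_k=\mathbb E[p\mid U_k],\quad\bar p=\mathbb Ep,\qquad Z_k=\mathbb E[Z\mid U_k],\quad s=\mathbb EZ=z_{u_t},$$

$$g_k=\frac{Z_k-s}{Z_k\sqrt s},\qquad D_k=\langle p\,g_k^2\rangle,\qquad\Gamma=\mathbb E\,\nabla F_\theta(w_\theta)^\top(u_t-w_\theta)\ge0.$$

Let $I_k$ be the mutual information between $U_k$ and $O_t$. We use three facts.

First, $s$, $Z$ and $Z_k$ lie in $[1,\xi]$. By Lemma 3, $Z$ and every $Z_j$ with $j\ge k$ are within a factor $1+\epsilon_k$ of $Z_k$.

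Second, $\langle p_jg_k^2\rangle=D_k$ for $j\ge k$, because $g_k$ is determined by $U_j$.

Third, for random laws $p',p''$ on $\Omega\cup\{\bot\}$ and any random function $g$,

$$\langle|p'-p''|\,|g|\rangle\le\sqrt{\mathbb E\,\mathrm{KL}(p'\|p'')}\,\Big(\sqrt{\langle p'g^2\rangle}+\sqrt{\langle p''g^2\rangle}\Big).\tag{A.1}$$

To see this, factor $p'-p''=(\sqrt{p'}-\sqrt{p''})(\sqrt{p'}+\sqrt{p''})$. Then apply Cauchy–Schwarz and $\sum_x(\sqrt{p'}-\sqrt{p''})^2\le\mathrm{KL}(p'\|p'')$. We use (A.1) with

$$\mathbb E\,\mathrm{KL}(p_k\|\bar p)=I_k,\qquad\mathbb E\,\mathrm{KL}(p_{j+1}\|p_j)=I_{j+1}-I_j\le I_{j+1}.$$

**Step 1: An identity at each level.** The vector $\mathbb E[w_\theta\mid U_k]$ has the same support as $w_\theta$. So (2) gives $\Gamma=\langle p(Z_k-s)/Z^2\rangle$ for every $k$. Let $h=1/s-1/Z_k$. Since $h=(Z_k-s)/Z_k^2+g_k^2$,

$$\Gamma+D_k=\langle p_kh\rangle+E_k,\qquad\text{where}\quad E_k=\big\langle p\,(Z_k-s)(Z^{-2}-Z_k^{-2})\big\rangle.\tag{A.2}$$

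**Step 2: The main term.** We also have $h=(Z_k-s)/s^2-Z_kh^2$, and $\mathbb EZ_k=s$. Hence $\langle\bar ph\rangle\le-V$, where $V=\langle\bar ph^2\rangle$. Since $h^2=g_k^2/s\le g_k^2$, (A.1) gives

$$\langle p_kh\rangle\le\sqrt{I_k}\big(\sqrt{D_k}+\sqrt V\big)-V\le\tfrac54I_k+\tfrac14D_k.\tag{A.3}$$

**Step 3: Chaining the remainder.** Where $s>2Z_k$, we have $|Z_k-s|/Z_k^2\le2g_k^2$. Also $|Z_k^2/Z^2-1|\le3\epsilon_k$. So this region contributes at most $6\epsilon_kD_k$ to $E_k$.

For the other region, define for $j\ge k$

$$b_j=\mathbf 1\{s\le2Z_k\}\frac{Z_k-s}{Z_j^2},\qquad\delta_j=\frac{Z_{j+1}}{Z_j}-1.$$

Then $b_j$ is determined by $U_j$, and $\mathbb E[\delta_j\mid U_j]=0$. From $|Z_i-s|=Z_i\sqrt s\,|g_i|$ and the first fact,

$$|b_j|\le\frac{3|g_k|}{\sqrt s},\qquad|\delta_j|\le\epsilon_j,\qquad|\delta_j|\le(1+\epsilon_j)\sqrt s\,\big(|g_j|+|g_{j+1}|\big).\tag{A.4}$$

Since $Z_j\to Z$ uniformly, the contribution of this region telescopes:

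$$\sum_{j\ge k}\big\langle p\,b_j\big((1+\delta_j)^{-2}-1\big)\big\rangle\le\sum_{j\ge k}\Big(-2\langle p\,b_j\delta_j\rangle+4\langle p\,|b_j|\delta_j^2\rangle\Big).$$

Conditioning on $U_{j+1}$ and using $\langle p_jb_j\delta_j\rangle=0$, we get $\langle p\,b_j\delta_j\rangle=\langle(p_{j+1}-p_j)b_j\delta_j\rangle$. So (A.1) and (A.4) give

$$2|\langle p\,b_j\delta_j\rangle|\le12\epsilon_j\sqrt{I_{j+1}D_k}\le6\epsilon_j(I_{j+1}+D_k).$$

Using each of the two bounds on $|\delta_j|$ once,

$$4\langle p\,|b_j|\delta_j^2\rangle\le12\epsilon_j(1+\epsilon_j)\big\langle p\,|g_k|(|g_j|+|g_{j+1}|)\big\rangle\le7\epsilon_j(2D_k+D_j+D_{j+1}).$$

The terms written with $D_k$ have total coefficient $6\epsilon_k+20\sum_{j\ge k}\epsilon_j=46\epsilon_k<1/4$. Combining with (A.2) and (A.3),

$$\Gamma+\tfrac12D_k\le\tfrac54I_k+7\sum_{j\ge0}\epsilon_j\big(I_{j+1}+D_j+D_{j+1}\big).\tag{A.5}$$

**Step 4: Summing over time.** Take expectations and sum over $t\le\tau$. Let $\mathcal D_k$ be the resulting total of $D_k$, so that $\mathcal D_0=\mathcal D$. By the chain rule, the total of $I_k$ is at most the entropy of $U_k$. By Lemma 3, this is at most $(k+1)\mathcal H$.

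Put $X=\sup_k\mathcal D_k/(k+1)$, which is finite because $D_k\le\xi$. Since $7\sum_{j\ge0}\epsilon_j(j+2)=42/1024<1/24$, (A.5) yields

$$\mathcal G+\tfrac12\mathcal D_k\le\tfrac54(k+1)\mathcal H+\tfrac1{24}(\mathcal H+2X).$$

Drop $\mathcal G\ge0$, divide by $k+1$, and take the supremum over $k$. This gives $X\le3.1\,\mathcal H$. The case $k=0$ then gives $\mathcal G+\mathcal D/2\le2\mathcal H$. ∎

### Proof of Lemma 5

We use the following contraction principle (Meir & Zhang, 2003, Lemma 5). Let $\varsigma_i$ be independent uniform signs, let the $\psi_i$ be $\lambda$-Lipschitz, and let $c,f_i$ be real functions of $y$. Then

$$\mathbb E\sup_y\Big[c(y)+\sum_i\varsigma_i\psi_i(f_i(y))\Big]\le\mathbb E\sup_y\Big[c(y)+\lambda\sum_i\varsigma_if_i(y)\Big].\tag{A.6}$$

For $t=1$, the lemma follows from $|z_{v_1}-Z|\le\epsilon_0Z$. So let $j=t-1\ge1$. Given $(O_1,\dots,O_j,U_0)$, draw a conditionally independent copy $\theta'$ of $\theta$. Put

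$$y=w_{\theta'}-w_\theta,\qquad Z'=z_{w_{\theta'}},\qquad\rho^2=\mathbb E\|y\|_\theta^2.$$

By Jensen's inequality, it suffices to prove $\rho^2\le18N/j$.

Let $\phi=a/Z^{3/2}$, with $\phi(\bot)=0$. Write $\phi_i=\phi(O_i)$ and $H=\sum_xp_\theta\,\phi\phi^\top$. Then $\|y\|_\theta^2=y^\top Hy$. By Lemma 3, $y$ belongs to $Y_\theta=\{y':\max_x|y'^\top\phi(x)|\le1/4\}$.

**Step 1: The empirical norm.** Since $Z'\le(1+\epsilon_0)Z$, we have $(Z'-Z)(Z^{-2}-Z'^{-2})\ge(Z'-Z)^2/Z^3$. Therefore

$$\frac1j\sum_{i\le j}(y^\top\phi_i)^2\le y^\top\big(\nabla\widehat F_j(w_{\theta'})-\nabla\widehat F_j(w_\theta)\big).$$

Exchanging $\theta$ and $\theta'$ preserves their joint law with the data. Also $y^\top\nabla F_\theta(w_\theta)=0$ by (2). So the right side has expectation $-2\,\mathbb E\,y^\top G$, where $G=\nabla\widehat F_j(w_\theta)-\nabla F_\theta(w_\theta)$.

Given $\theta$, the vector $G$ is the centered average of $j$ IID copies of $-\phi/\sqrt Z$. These lie in the range of $H$. With $H^+$ the pseudoinverse, $\mathbb E\,G^\top H^+G\le\mathbb E\operatorname{tr}(H^+H)/j\le N/j$. By Cauchy–Schwarz,

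$$\mathbb E\,\frac1j\sum_{i\le j}(y^\top\phi_i)^2\le2\rho\sqrt{N/j}.\tag{A.7}$$

**Step 2: The population norm.** Condition on $\theta$, and take suprema over $y'\in Y_\theta$. The square function is $\frac12$-Lipschitz on $[-\frac14,\frac14]$. Symmetrization and (A.6) give

$$\begin{aligned}
\mathbb E\sup\Big[\|y'\|_\theta^2-\frac2j\sum_i(y'^\top\phi_i)^2\Big]
&\le\mathbb E\sup\Big[\frac4j\sum_i\varsigma_i(y'^\top\phi_i)^2-\|y'\|_\theta^2\Big]\\
&\le\mathbb E\sup\Big[\frac2j\sum_i\varsigma_i\,y'^\top\phi_i-y'^\top Hy'\Big]\le\frac Nj.
\end{aligned}$$

The last inequality follows by maximizing over all of $\mathbb R^N$.

Together with (A.7), this gives $\rho^2\le4\rho\sqrt{N/j}+N/j$. Hence $\rho^2\le(2+\sqrt5)^2N/j\le18N/j$. ∎

## B. Regret analysis for regular instances

### Proof of Theorem 2

Derivatives and quadratic forms are restricted to the $(N-1)$-dimensional space $\{y:\sum_ny_n=0\}$. Implied constants depend only on $N,\xi,\alpha,\eta$. This is possible because the first three derivatives of $\ell$ on $\Delta$ are bounded in terms of $N$ and $\xi$. Since $R_T\le B$, we may assume that $T$ is large.

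**Step 1: Linearization.** Let $H=\nabla^2F(w^*)\succeq(\alpha/B)I$. Put $\zeta_i=-H^{-1}\nabla\ell(w^*;O_i)$ and $S_t=\sum_{i\le t}\zeta_i$. The $\zeta_i$ are bounded and IID. They are centered because $w^*$ is interior.

By Hoeffding's inequality and a union bound, with probability $1-O(T^{-2})$ we have, for all $0\le j<t\le T$,

$$\|S_t-S_j\|=O\big(\sqrt{(t-j)\ln T}\big),\qquad\|\nabla^2\widehat F_t(w^*)-H\|=O\big(\sqrt{\ln T/t}\big).$$

Work on this event, and let $\sqrt T\le t\le T$. The convex function $\widehat F_t$ is $\alpha/(2B)$-strongly convex on a fixed ball around $w^*$ inside $\Delta$. Its gradient at $w^*$ is $-HS_t/t$. So its minimizer is unique, is interior, and lies within $O(\sqrt{\ln T/t})$ of $w^*$. Expanding $\nabla\widehat F_t(\widehat w_t)=0$ gives

$$\widehat w_t=w^*+S_t/t+O(\ln T/t).$$

**Step 2: Tracking.** Considering the last pull of arm $n$ shows that

$$Tw_n^{(T)}\le1+\max_{0\le t<T}(t+1)\widehat w_{t,n}.$$

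For $t\ge\sqrt T$, Step 1 gives

$$\begin{aligned}
(t+1)\widehat w_{t,n}&\le Tw_n^*+S_{T,n}-(T-t)\eta+O\big(\sqrt{(T-t)\ln T}+\ln T\big)\\
&\le Tw_n^*+S_{T,n}+O(\ln T).
\end{aligned}$$

The final bound also holds for $t<\sqrt T$, since $Tw_n^*+S_{T,n}\ge\eta T/2$. Thus every coordinate of $Tw^{(T)}-Tw^*-S_T$ is at most $O(\ln T)$. These coordinates sum to zero, so

$$w^{(T)}=w^*+S_T/T+O(\ln T/T).$$

**Step 3: The constant.** Apply Taylor's formula on the good event, and use $F\le1$ off it:

$$\mathbb EF(w^{(T)})-F(w^*)\le\frac{\mathbb E\,S_T^\top HS_T}{2T^2}+O\big((\ln T/T)^{3/2}\big).$$

The first term equals $\operatorname{tr}(H^{-1}\Sigma)/(2T)$, where

$$\Sigma=\sum_xp\,\frac{aa^\top}{z_{w^*}^4}\preceq\sum_xp\,\frac{aa^\top}{z_{w^*}^3}=\frac H2.$$

So it is at most $(N-1)/(4T)$. Multiplying by $B$ finishes the proof. ∎

## C. Lower bound for the sum of variances

**Cell models.** A cell model has finitely many cells $A_i$, with masses $P(A_i)$ and $Q_n(A_i)>0$. Each cell has an index set $J_i\subset[N]$ and a mark probability $\gamma_i$. A pull of arm $n$ reveals a cell drawn from $Q_n$, together with a fresh Bernoulli$(\gamma_i)$ mark. A marked draw belongs exactly to the events indexed by $J_i$. An unmarked draw belongs to no event.

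**Claim C.1.** *For fixed $T$, a lower bound on the Bayes regret in a cell model transfers to finite instances with arbitrarily small loss. For $L_{\rm SimCos}$, assume that the $|\mu_n-o_n|$ are bounded away from zero.*

**Proof.** Split each cell into $K$ equal points. Mark a uniformly random subset of $A_i$ of size $\lfloor\gamma_iK\rfloor$. Any policy for this instance can be run in the cell model by attaching a uniformly random point to each draw, acting arbitrarily on inconsistent histories.

A point repeats with probability $O(T^2/K)$. The conditional mark probability of a new point is $\gamma_i+O(T/K)$. So the two transcripts are $O(T^2/K)$-close in total variation. The two cost functions are bounded and differ uniformly by $O(1/K)$. Take $K$ large. ∎

### Proof of Theorem 3

**Step 1: The instances.** Put $d=N-1$ and $\beta=\varepsilon/(d\xi)$. For $1\le i,n\le d$, set

$$Q_N(A_i)=\beta,\qquad Q_n(A_i)=\beta\xi\big(1-\varepsilon+\varepsilon\mathbf 1\{n=i\}\big),\qquad P(A_i)=\beta\xi(1-\varepsilon).$$

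A further cell $A_0$ receives the remaining mass, which lies in $[1-\varepsilon,1]$ under each distribution. Let $J_0=\{N\}$, and let $J_i=[d]$ for $i\ge1$. Since $\xi(1-\varepsilon)\ge1$, both (A1) and (A2) hold.

Let $r_0=1$. The unknown parameters $r_1,\dots,r_d$ lie in the interval of length $\omega=\varepsilon^2\beta/(2d)$ with left endpoint $(1+2\varepsilon)\beta$. Set

$$\gamma_0=\frac{\varepsilon^2}{P(A_0)^2},\qquad\gamma_i=\lambda r_i^2\ \ (i\ge1),\qquad\lambda=\frac{\varepsilon^2}{d\beta^2\xi^2(1-\varepsilon)^2}.$$

All these mark probabilities are at most $\varepsilon$. Write $q_i=Q(A_i;w)$, $S=\sum_{i=0}^dr_i$ and $q_i^*=r_i/S$. Then

$$L(w)=\varepsilon^2\sum_{i=0}^d\frac{r_i^2}{q_i}=\varepsilon^2S^2\Big(1+\sum_{i=0}^d\frac{(q_i-q_i^*)^2}{q_i}\Big).\tag{C.1}$$

**Step 2: The optimum is interior.** We have $1\le S\le1+0.6\varepsilon$. Hence, for $i\ge1$,

$$(1+\varepsilon)\beta\le q_i^*\le\bar\beta:=(1+3\varepsilon)\beta.$$

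Let $y_i=q_i^*/\beta-1$, and let $\bar y$ be the average of $y_1,\dots,y_d$. Then $\bar y\in[\varepsilon,3\varepsilon]$ and $|y_i-\bar y|\le\varepsilon^2/(2d)$. With $s=\sum_{i\le d}w_i=1-w_N$, the equations $q=q^*$ have the unique solution

$$s=\frac{\bar y}{\xi(1-\varepsilon)-1+\xi\varepsilon/d},\qquad w_i=\frac sd+\frac{y_i-\bar y}{\xi\varepsilon}.$$

The first denominator lies in $[\xi/4,\xi]$. So $\varepsilon/\xi\le s\le6\varepsilon$, which gives $w_i\ge\varepsilon/(2d\xi)$ and $w_N\ge1/2$.

The map $w\mapsto q$ is injective, and the Hessian of (C.1) in $q$ is at least $2\varepsilon^2\beta^2I$. The instances are therefore regular, with constants depending only on $N,\xi,\varepsilon$. For large $K$, the same holds for the instances of Claim C.1, after halving the constants.

From now on, $q_i=Q(A_i;w^{(T)})$. By (C.1),

$$R_T\ge\varepsilon^2\sum_{i=1}^d\frac{(q_i-q_i^*)^2}{q_i}.\tag{C.2}$$

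Give the $r_i$ independent priors with the squared-cosine density on their interval. Its Fisher information is $\mathcal J=4\pi^2/\omega^2$. Put $\bar q=\frac1d\sum_{i\ge1}\mathbb Eq_i$.

**Step 3: Policies that oversample.** Suppose $\bar q\ge(1+\varepsilon)\bar\beta$. By joint convexity in (C.2),

$$\mathbb ER_T\ge\varepsilon^2d\,\frac{(\bar q-\bar\beta)^2}{\bar q}\ge\varepsilon^4d\beta=\frac{\varepsilon^5}{\xi}\ge\frac{d^2\xi^2}{4T}.$$

**Step 4: All other policies.** Suppose $\bar q<(1+\varepsilon)\bar\beta$. Given $r$, the expected number of draws in $A_i$ is $T\,\mathbb E_rq_i$. The score for $r_i$ is a sum of martingale differences, and each such draw adds variance $4\lambda/(1-\gamma_i)$. So the Fisher information for $r_i$ satisfies

$$\mathcal I_i(r)\le\frac{4\lambda T\,\mathbb E_rq_i}{1-\varepsilon}.$$

The van Trees inequality (Gill & Levit, 1995) states that, for a smooth likelihood, this prior, a smooth function $\psi$ and any estimator $\widehat\psi$,

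$$\mathbb E\big(\widehat\psi-\psi(r)\big)^2\ge\frac{(\mathbb E\,\partial_i\psi)^2}{\mathcal J+\mathbb E\,\mathcal I_i}.$$

Apply it to $\psi=q_i^*$ and $\widehat\psi=\min(q_i,\bar\beta)$. Here $\partial_i\psi=(1-q_i^*)/S\ge(1-\varepsilon)^2$. Since $(q-q_i^*)^2/q$ increases for $q\ge q_i^*$, we also have $(q_i-q_i^*)^2/q_i\ge(\widehat\psi-\psi)^2/\bar\beta$.

The hypothesis on $T$ gives $\mathcal J\le4\varepsilon\lambda T\bar\beta$. By (C.2) and the convexity of $1/x$,

$$\begin{aligned}
\mathbb ER_T&\ge\frac{\varepsilon^2}{\bar\beta}\cdot\frac{d(1-\varepsilon)^4}{\mathcal J+4\lambda T\bar q/(1-\varepsilon)}\\
&\ge\frac{d^2\xi^2}{4T}\cdot\frac{(1-\varepsilon)^7}{(1+3\varepsilon)^2(1+2\varepsilon)}\ \ge\ (1-15\varepsilon)\frac{d^2\xi^2}{4T}.
\end{aligned}$$

Claim C.1, applied with loss at most $\varepsilon d^2\xi^2/(4T)$, completes the proof. ∎

## D. Regret analysis for the simulation cost

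### Proof of Theorem 4

**Step 1: Upper bound.** Constants $C$ depend only on $N,\xi,\delta$. The function $L$ is convex, $C$-Lipschitz, and bounded by $C$. So we may assume $T\ge2N$. In round $t\ge2$, let

$$W=\sum_n\Big(|\widehat\mu_n-\mu_n|+\sup_{w\in\Delta}|\widehat M_n(w)-M_n(w)|\Big).$$

On each event, $P/m\le\xi$. So each summand of $\widehat M_n$ is a $\xi^2$-Lipschitz function of $w^\top a$, where $a\in[1,\xi]^N$. Symmetrization and (A.6), applied to both signs, give $\mathbb EW\le C/\sqrt t$.

If $W\le\delta/2$, then $\sup_\Delta|\widehat L-L|\le CW$, and so $L(u_t)-\min L\le CW$. If $W>\delta/2$, the latter bound holds because $L$ is bounded. By convexity and Lemma 2,

$$\mathbb ER_T\le\frac1\tau\sum_{t\le\tau}\frac C{\sqrt t}+\frac CT\le\frac{C'}{\sqrt T}.$$

**Step 2: Lower bound.** Take two cells, with $P(A_n)=1/2$, $Q_n(A_n)=2/3$, $J_n=\{n\}$ and $o_n=0$. With $q_n=Q(A_n;w)$,

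$$L(w)=\max_n\frac1{\gamma_nq_n}-1.$$

Let $h=1/(6\sqrt T)$. Give equal prior mass to $\gamma=(\frac12+h,\frac12-h)$ and to its reversal. In both cases $\mu_n\ge1/6$.

In the first case, $q=(\gamma_2,\gamma_1)$ is feasible and optimal. Any $q_1\ge1/2$ has regret at least $2/\gamma_2-1/(\gamma_1\gamma_2)\ge8h$. In the second case, the same holds for $q_1\le1/2$.

The KL divergence between the two transcripts is $2hT\ln\frac{1+2h}{1-2h}\le12h^2T=1/3$. By Pinsker's inequality, $q_1$ falls on the wrong side of $1/2$ with probability at least $(1-\sqrt{1/6})/2>0.29$. So the Bayes regret exceeds $0.38/\sqrt T$. Claim C.1 gives finite instances with $\mu_n\ge1/7$ and regret at least $1/(3\sqrt T)$. ∎
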